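\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}
\newcommand{\MMD}{\mathrm{MMD}_{\mu,k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Error Bound for Greedy Quantisation\\
Using Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability measure can be quantised by greedily choosing points from a
finite candidate set, $s$ at a time, so as to minimise maximum mean
discrepancy (MMD). Teymur, Gorham, Riabiz and Oates showed that after $m$
steps the squared MMD is within $C^2(1+\log m)/m$ of its minimum over all
distributions on the candidates. We prove this with one three-line
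inequality, which compares the greedy choice with a random one, and a
telescoping sum. The proof uses only the fact that squared MMD is a convex
quadratic function of the weights. It gives a stronger bound, with an extra
factor $1/s$ and a constant that does not involve the target, and an example
shows that this bound has the optimal order. The guarantees for sampled
candidates and for mini-batches are strengthened in the same way.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is \emph{quantisation}, in which a probability
distribution $\mu$ on a set $\mathcal X$ is summarised by a small number of
equally weighted points. When quality is measured by the \emph{maximum mean
discrepancy} (MMD) of a kernel $k$, the points are often chosen
sequentially, as in kernel herding \citep{chen2010}, Stein points
\citep{chen2018} and Stein thinning \citep{riabiz2022}. \citet{teymur2021}
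introduced a non-myopic algorithm, which at each step adds the best $s$
points from a candidate set $\{x_j\}_{j=1}^n$. Their main result, Theorem~1,
states that the empirical distribution $\nu_m$ obtained after $m$ steps
satisfies
\begin{equation}\label{eq:original}
\MMD(\nu_m)^2\le
\min_{w\in\Delta_n}\MMD\Big(\sum_{j=1}^n w_j\delta(x_j)\Big)^2
+(C_{\mu,k}+C_{n,k})^2\,\frac{1+\log m}{m}.
\end{equation}
Here $\Delta_n$ is the probability simplex in $\mathbb R^n$, $\delta(x)$ is
the unit mass at $x$, and
\[
C_{\mu,k}^2:=\iint k(x,y)\dd\mu(x)\dd\mu(y),\qquad
C_{n,k}^2:=\max_{1\le j\le n}k(x_j,x_j).
\]

Their proof extends that of \citet{riabiz2022} for $s=1$ and takes place in
the reproducing kernel Hilbert space. It splits the greedy objective into
pieces, bounds these by worst-case estimates and an extreme-point argument,
and obtains a recursion containing a square root. A proposed solution of the
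recursion is then verified by induction. \citet{pronzato2021} gave a
finite-dimensional treatment of the case $s=1$ for bounded kernels, in which
convexity yields a recurrence that is solved in a separate lemma. His
constant has $\int\sqrt{k(x,x)}\dd\mu(x)$, which is at least $C_{\mu,k}$, in
place of $C_{\mu,k}$. The rate $(1+\log m)/m$ is also known for the
Frank--Wolfe method with step sizes $1/i$ \citep[Bound 3.2]{freund2016}. In
the present setting the constant of that analysis is the squared diameter of
the candidate set in the Hilbert space, which can be as large as
$4C_{n,k}^2$, so it does not give \eqref{eq:original}.

We use an older idea from approximation theory: a minimum is no larger than
an average. It goes back to Maurey \citep[see][]{pisier1981},
\citet{jones1992} and \citet{barron1993}, and was applied to targets outside
the convex hull by \citet{lee1996}. The argument closest to ours is the
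proof of Theorem~2.4 of \citet{barron2008}, on a relaxed greedy algorithm
that adds one element with a free coefficient. It contains the analogue for
$s=1$ of the first two lines of our key inequality \eqref{eq:key}, and
continues with the triangle inequality and an induction. Our final step,
multiplying by $i$ and summing, is used by \citet{freund2016}. Neither device
is therefore new. Our observation is that, if the whole objective is averaged
over a whole random $s$-tuple, then convexity connects the two and nothing
else is needed.

This paper makes the following contributions:
\begin{itemize}
\item We prove \eqref{eq:original} for every $s$ in a few lines
(Appendix~\ref{app:main}). The proof needs no Hilbert space, no
Cauchy--Schwarz or triangle inequality, no property of the optimal weights
and no lemma on recurrences.
\item The same lines replace $(C_{\mu,k}+C_{n,k})^2$ by $C_{n,k}^2/s$. We
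show that the resulting order $(\log m)/(ms)$ cannot be improved.
\item We obtain stronger forms of the other three theorems of
\citet{teymur2021}, with a first moment in place of their exponential moment.
\end{itemize}
Section~\ref{sec:background} fixes notation and Section~\ref{sec:methods}
recalls the algorithms. The results are stated in Section~\ref{sec:theory}
and discussed in Section~\ref{sec:discussion}. Complete proofs are in the
supplement.

\section{Background}\label{sec:background}

Let $\mu$ be a probability measure on a measurable space $\mathcal X$. By a
\emph{kernel} we mean a measurable symmetric function
$k:\mathcal X\times\mathcal X\to\mathbb R$ whose Gram matrices are all
positive semi-definite.

\subsection{Maximum Mean Discrepancy}

The MMD between $\mu$ and a probability measure $\nu$ is given by
\[
\MMD(\nu)^2=\iint k\dd\nu\dd\nu-2\iint k\dd\nu\dd\mu+\iint k\dd\mu\dd\mu .
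\]
For candidates $x_1,\dots,x_n$, put $K_{jj'}:=k(x_j,x_{j'})$ and
$z_j:=\int k(x,x_j)\dd\mu(x)$. Then, for $w\in\Delta_n$,
\begin{equation}\label{eq:Q}
Q(w):=\MMD\Big(\sum_{j=1}^n w_j\delta(x_j)\Big)^2
=w^\top Kw-2z^\top w+C_{\mu,k}^2 .
\end{equation}
Since $K$ is positive semi-definite, the quadratic function $Q$ is convex.

\subsection{Kernel Stein Discrepancy}

A kernel Stein discrepancy is an MMD whose kernel is constructed so that
$\int k(x,y)\dd\mu(y)=0$ for every $x$ \citep[see][]{oates2017}. This is the
case $z=0$, $C_{\mu,k}=0$ of \eqref{eq:Q}, and it needs no separate
treatment.

\section{Methods}\label{sec:methods}

The two procedures below are Algorithms~2 and~3 of \citet{teymur2021}.

\subsection{Non-Myopic Minimisation}\label{sec:algorithm}

For $S=(j_1,\dots,j_s)\in\{1,\dots,n\}^s$, with repetitions allowed, let
$v_S:=\frac1s(e_{j_1}+\dots+e_{j_s})$, where $e_1,\dots,e_n$ is the standard
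basis of $\mathbb R^n$. Step $i=1,2,\dots$ of the algorithm is
\begin{equation}\label{eq:algorithm}
\pi(i,\cdot)\in\operatorname*{argmin}_{S\in\{1,\dots,n\}^s}
Q\Big(\frac{i-1}{i}\,u_{i-1}+\frac1i\,v_S\Big),\qquad
u_i:=\frac{i-1}{i}\,u_{i-1}+\frac1i\,v_{\pi(i,\cdot)} .
\end{equation}
Ties may be broken in any way. The vector $u_0\in\Delta_n$ is arbitrary,
since its coefficient is zero. The output after $m$ steps is
\[
\nu_m:=\frac1{ms}\sum_{i=1}^m\sum_{r=1}^s\delta(x_{\pi(i,r)}).
\]
Its weight vector is $u_m$, so $\MMD(\nu_m)^2=Q(u_m)$. The myopic algorithm
is the case $s=1$.

\subsection{Mini-Batching}\label{sec:minibatch}

In this variant, step $i$ has its own candidates $x^i_1,\dots,x^i_b$. From
these it adds the $s$ points, again with repetitions allowed, that minimise
the MMD of the empirical distribution $\nu_i$ of all $is$ selected points.

\section{Theoretical Assessment}\label{sec:theory}

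Each of Theorems~\ref{thm:main}--\ref{thm:markov} implies the theorem with
the same number in \citet{teymur2021}. For the first we assume only that the
objective is defined.

\begin{standing}
The function $k$ is a kernel, and the integrals $z_1,\dots,z_n$ and
$C_{\mu,k}^2$ are finite.
\end{standing}

Write $H_m:=\sum_{i=1}^m 1/i$, so that $H_m\le1+\log m$.

\begin{theorem}\label{thm:main}
Fix $\{x_j\}_{j=1}^n\subset\mathcal X$ and let $\nu_m$ be the output of
\eqref{eq:algorithm}. For all $m,s\ge1$ and every $w\in\Delta_n$,
\begin{equation}\label{eq:anyw}
\MMD(\nu_m)^2\le Q(w)+\sigma_w^2\,\frac{H_m}{ms},\qquad
\sigma_w^2:=\sum_{j=1}^n w_jK_{jj}-w^\top Kw .
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\MMD(\nu_m)^2\le
\min_{w\in\Delta_n}\MMD\Big(\sum_{j=1}^n w_j\delta(x_j)\Big)^2
+C_{n,k}^2\,\frac{1+\log m}{ms}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Since
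$C_{n,k}^2/s\le(C_{\mu,k}+C_{n,k})^2$, the bound \eqref{eq:main} implies
\eqref{eq:original}.

\begin{remark}
\citet{teymur2021} point out that their bounds do not depend on $s$. For a
fixed total of $N=ms$ points, \eqref{eq:original} therefore gets worse as $s$
grows, whereas their experiments favour larger $s$. The last term of
\eqref{eq:main} is $C_{n,k}^2(1+\log(N/s))/N$, which decreases in $s$ and
equals $C_{n,k}^2/N$ when all points are chosen at once.
\end{remark}

\begin{remark}
The original proof of \eqref{eq:original} uses $C_{\mu,k}^2$ to mean
$\int k(x,x)\dd\mu(x)$, which in general exceeds the double integral in the
statement. This can be repaired by centring the kernel first. The issue does
not arise here, because the terms of $Q$ that involve $\mu$ are affine and
are never estimated.
\end{remark}

The next result shows that the short argument loses very little. It is not
used in any other proof.

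\begin{proposition}\label{prop:sharp}
Let $m,s\ge1$ and $0<\varepsilon\le1$. There are a finite set $\mathcal X$, a
kernel, a target and a candidate set, with
$C_{\mu,k}=1/\varepsilon-\varepsilon/2$ and
$C_{n,k}^2\le3-1/s+\varepsilon^2/4$, for which every run of
\eqref{eq:algorithm} satisfies
\[
\MMD(\nu_m)^2>\min_{w\in\Delta_n}Q(w)+(2-\varepsilon^2)\,\frac{H_m-1}{ms}.
\]
\end{proposition}

The construction is in Appendix~\ref{app:sharp}. Taking $\varepsilon=1$
keeps both constants bounded, so the logarithm cannot be removed from
\eqref{eq:original} or \eqref{eq:main}. Taking $s=1$, $\varepsilon$ small and
$m$ large shows that $C_{n,k}^2$ in \eqref{eq:main} cannot be replaced by
$c\,C_{n,k}^2$ for any $c<1$.

We turn to random candidates. From here on, ties are broken by a measurable
rule that does not look at later mini-batches.

\begin{standing}
There is a constant $\kappa<\infty$ such that $\E[k(x,x)]\le\kappa$ for each
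random candidate $x$.
\end{standing}

\citet{teymur2021} assume that $\E[e^{\gamma k(x,x)}]\le C_1$ for some
$\gamma>0$. By Jensen's inequality one may then take
$\kappa=\log(C_1)/\gamma$, and with this value the three bounds below are no
larger than theirs.

\begin{theorem}\label{thm:iid}
If $x_1,\dots,x_n$ are independent with law $\mu$, then the output of
\eqref{eq:algorithm} satisfies
\[
\E\big[\MMD(\nu_m)^2\big]\le\frac{\kappa}{n}+\kappa\,\frac{1+\log m}{ms}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:iid}. The factor $\log n$ in the earlier
bound disappears because \eqref{eq:anyw} involves an average of the values
$k(x_j,x_j)$ in place of their maximum.

\begin{theorem}\label{thm:batch}
If the points $x^i_j$, for $1\le i\le m$ and $1\le j\le b$, are independent
with law $\mu$, then the output of the algorithm in
Section~\ref{sec:minibatch} satisfies
\[
\E\big[\MMD(\nu_m)^2\big]\le\Big(1+\frac{s-1}{b}\Big)\frac{\kappa}{ms}
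\le\frac{\kappa}{m}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:batch}. It shows that the algorithm is
consistent for any fixed $b$, whereas the earlier bound tends to zero only if
$b$ grows. For $s=1$, resampled candidate sets are also analysed by
\citet[Appendix C]{pronzato2021}.

Finally, let the candidates form a time-homogeneous Markov chain with
transition kernel $\mathrm P$. We use $V$-uniform ergodicity, for a function
$V:\mathcal X\to[1,\infty)$, in the following form: there are $R<\infty$ and
$\rho\in(0,1)$ such that
\begin{equation}\label{eq:ergodic}
\Big|\int f(y)\,\mathrm P^t(x,\mathrm dy)-\int f\dd\mu\Big|\le RV(x)\rho^t
\end{equation}
for all $x\in\mathcal X$, all $t\ge1$ and all measurable $f$ with $|f|\le V$.

\begin{theorem}\label{thm:markov}
Suppose that $\int k(x,y)\dd\mu(y)=0$ and $\sqrt{k(x,x)}\le V(x)$ for every
$x$, that \eqref{eq:ergodic} holds, and that
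$C_2:=\sup_j\E[\sqrt{k(x_j,x_j)}\,V(x_j)]<\infty$. Then the output of
\eqref{eq:algorithm} satisfies
\[
\E\big[\MMD(\nu_m)^2\big]\le\frac{\kappa}{n}
+\frac{2R\rho}{1-\rho}\,\frac{C_2}{n}+\kappa\,\frac{1+\log m}{ms}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:markov}. The chain need not be
reversible.

\section{Discussion}\label{sec:discussion}

The key inequality \eqref{eq:key} makes two estimates, one for each
hypothesis: the step is greedy, and the kernel is positive semi-definite.
The error term is the variance of a Monte Carlo average of $s$ points, which
explains the factor $1/s$. Exact minimisation is not essential. For a given
$w$, the bound \eqref{eq:anyw} holds for any rule that does at least as well
at each step as $s$ independent draws from $w$ do on average.

Two questions are not addressed here: (i) the example in
Proposition~\ref{prop:sharp} depends on $m$, so it does not determine the
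rate for a fixed candidate set, where the logarithm can be removed under a
positivity condition on the optimal weights \citep{pronzato2021}; (ii) a
comparison with independent sampling cannot explain convergence faster than
the Monte Carlo rate, which would require further properties of the kernel.

\appendix
\section*{Supplementary Material}

Appendix~\ref{app:main} is the whole proof of the main theorem, and uses only
the definitions \eqref{eq:Q} and \eqref{eq:algorithm}. The later subsections
prove the additional results.

\section{Proof of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $S$ consist of $s$ independent indices with law $w$. Then $v_S$ is an
average of $s$ independent random vectors, each equal to $e_j$ with
probability $w_j$, so
\[
\E[v_S]=w,\qquad \E\big[(v_S-w)^\top K(v_S-w)\big]=\sigma_w^2/s .
\]
Hence, for every $i\ge1$,
\begin{equation}\label{eq:key}
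\begin{aligned}
Q(u_i)&\le\E\,Q\Big(\frac{i-1}{i}\,u_{i-1}+\frac1i\,v_S\Big)
&&\text{(a minimum is at most a mean)}\\
&=Q\Big(\frac{i-1}{i}\,u_{i-1}+\frac1i\,w\Big)+\frac{\sigma_w^2}{i^2s}
&&\text{($Q$ is quadratic and $\E[v_S]=w$)}\\
&\le\frac{i-1}{i}\,Q(u_{i-1})+\frac1i\,Q(w)+\frac{\sigma_w^2}{i^2s}
&&\text{($Q$ is convex).}
\end{aligned}
\end{equation}
That is, $iQ(u_i)-(i-1)Q(u_{i-1})\le Q(w)+\sigma_w^2/(is)$. Summing over
$i=1,\dots,m$ and dividing by $m$ gives \eqref{eq:anyw}. Since
$\sigma_w^2\le\sum_jw_jK_{jj}\le C_{n,k}^2$ for every $w$, the bound
\eqref{eq:main} follows. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We arrange the candidates in layers that the algorithm must visit in order,
with layer $i$ contributing a bias proportional to $1/i$.

\paragraph{Construction:}
Take $L\ge m$ and divide $n=Ls$ distinct candidates into layers $1,\dots,L$
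of size $s$. Let $\ell(j)$ be the layer of $x_j$. Put $a_1:=0$,
$a_l:=\varepsilon/(ls)$ for $l\ge2$, and
$\beta:=1/\varepsilon-\varepsilon/2>0$. Define
$G\in\mathbb R^{n\times n}$ and $\varphi\in\mathbb R^n$ by
\[
G_{jj'}:=3\cdot\mathbf 1\{j=j'\}-\tfrac1s\,\mathbf 1\{|\ell(j)-\ell(j')|\le1\},
\qquad \varphi_j:=a_{\ell(j)} .
\]
The matrix $G$ is symmetric and diagonally dominant with positive diagonal,
so it is positive semi-definite. Adjoin a point $x_0$, which is not a
candidate, and set $G_{0j}=G_{j0}:=0$ for $0\le j\le n$ and
$\varphi_0:=-\beta$. Let $\mu:=\delta(x_0)$ and
$k(x_j,x_{j'}):=G_{jj'}+\varphi_j\varphi_{j'}$. This is a kernel with the
stated constants, and
\[
Q(w)=w^\top Gw+(\beta+\varphi^\top w)^2,\qquad w\in\Delta_n .
\]
Let $h_i\in\mathbb R^n$ be the indicator of the first $i$ layers, and let
$t_i:=a_1+\dots+a_i$. For $i\ge1$ we have
$t_i=\varepsilon(H_i-1)/s<i\varepsilon/2$.

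\paragraph{The Selected Points:}
We claim that step $i\le L$ selects each point of layer $i$ once. Suppose
that this holds for the earlier steps. Describe a choice $S$ at step $i$ by
its count vector $y=sv_S$, and let $y^*:=h_i-h_{i-1}$ be the claimed choice.
The objective in \eqref{eq:algorithm}, multiplied by $(is)^2$, is a constant
plus
\[
y^\top Gy+2y^\top Gh_{i-1}+T(y)^2,\qquad
T(y):=is\beta+st_{i-1}+\varphi^\top y .
\]
The first term satisfies
$y^\top Gy\ge3\sum_jy_j^2-s\ge2s=y^{*\top}Gy^*$, strictly if a point is
repeated. Let $y\ne y^*$, and let $p$ be the number of its points outside
layer $i$, counted with multiplicity.
\begin{itemize}
\item If $p=0$, then a point is repeated, and the other two terms are the
same as for $y^*$.
\item If $p\ge1$ and $i=1$, then the second term vanishes and
$T(y)>T(y^*)>0$.
\item If $p\ge1$ and $i\ge2$, then $Gh_{i-1}$ equals $-1$ on layer $i$ and is
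non-negative elsewhere. So the second term exceeds its value at $y^*$ by at
least $2p$. Also $T(y)-T(y^*)\ge-pa_i$ and
$0<T(y^*)=s(i\beta+t_i)<is/\varepsilon=1/a_i$, whence
\[
T(y)^2-T(y^*)^2\ge2T(y^*)\big(T(y)-T(y^*)\big)>-2p .
\]
\end{itemize}
In each case $y$ is strictly worse than $y^*$, which proves the claim.

\paragraph{The Resulting Error:}
Thus $u_i=h_i/(is)$ for $1\le i\le L$. Since $h_i^\top Gh_i=3is-(3i-2)s=2s$,
\[
Q(u_i)=\frac{2}{i^2s}+\Big(\beta+\frac{t_i}{i}\Big)^2 .
\]
In particular, $Q(u_m)$ does not depend on $L$ and strictly exceeds
\[
\beta^2+\frac{2\beta t_m}{m}=\beta^2+(2-\varepsilon^2)\,\frac{H_m-1}{ms}.
\]
On the other hand, $\min_wQ(w)\le Q(u_L)$, and $Q(u_L)\to\beta^2$ as
$L\to\infty$. Any sufficiently large $L$ gives the result. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Apply \eqref{eq:anyw} with $\bar w:=(1/n,\dots,1/n)$ and take expectations.
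Whatever the dependence between the candidates,
$\E[\sigma_{\bar w}^2]\le\kappa$, and so
\begin{equation}\label{eq:uniform}
\E\big[\MMD(\nu_m)^2\big]\le\E[Q(\bar w)]+\kappa\,\frac{1+\log m}{ms}.
\end{equation}
When the candidates have law $\mu$ we have $\int k(x,x)\dd\mu(x)\le\kappa$.
Since $k(x,y)^2\le k(x,x)k(y,y)$, we can define the usual centred kernel
\[
k_0(x,y):=k(x,y)-\int k(x,\cdot)\dd\mu-\int k(\cdot,y)\dd\mu+C_{\mu,k}^2 .
\]
It satisfies $\int k_0(x,\cdot)\dd\mu=0$ for all $x$, and
$\int k_0(x,x)\dd\mu(x)\le\kappa-C_{\mu,k}^2\le\kappa$. For any points
$y_1,\dots,y_N$,
\begin{equation}\label{eq:centred}
N^2\,\MMD\Big(\frac1N\sum_{j=1}^N\delta(y_j)\Big)^2
=\sum_{j,j'=1}^Nk_0(y_j,y_{j'}).
\end{equation}
For independent points with law $\mu$, the terms with $j\ne j'$ have mean
zero. Hence $\E[Q(\bar w)]\le\kappa/n$, and \eqref{eq:uniform} gives the
result. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

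Let $A_i:=(is)^2\,\MMD(\nu_i)^2$ and $A_0:=0$. Compare the greedy choice at
step $i$ with points $Y_1,\dots,Y_s$ drawn uniformly, with replacement, from
the $i$th mini-batch. By \eqref{eq:centred},
\[
A_i\le A_{i-1}+2\sum_{y}\sum_{r=1}^sk_0(y,Y_r)
+\sum_{r,r'=1}^sk_0(Y_r,Y_{r'}),
\]
where $y$ runs over the $(i-1)s$ points already selected. All terms are
integrable, since $\E[k(y,y)]\le b\kappa$ for each such $y$. Each $Y_r$ has
law $\mu$ and is independent of the earlier points, so the middle sum has
mean zero. In the last sum, a pair with different mini-batch indices has
conditional mean zero, and a pair with equal indices has conditional mean at
most $\kappa$. The expected number of pairs with equal indices is
$s+s(s-1)/b$. Therefore
\[
\E[A_i]\le\E[A_{i-1}]+s\Big(1+\frac{s-1}{b}\Big)\kappa .
\]
Sum over $i=1,\dots,m$ and divide by $(ms)^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

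By \eqref{eq:uniform} it suffices to bound the mean of
$Q(\bar w)=n^{-2}\sum_{j,j'}k(x_j,x_{j'})$. The diagonal terms contribute at
most $\kappa/n$. The estimate for the other terms is due to
\citet{riabiz2022}, and we include its proof. For fixed $x$, the function
$k(x,\cdot)$ has $\mu$-integral zero and satisfies
$|k(x,\cdot)|\le\sqrt{k(x,x)}\,V$. Conditioning on $x_j$ and applying
\eqref{eq:ergodic} gives, for $t\ge1$,
\[
\E[k(x_j,x_{j+t})]\le R\rho^t\,\E\big[\sqrt{k(x_j,x_j)}\,V(x_j)\big]
\le RC_2\,\rho^t .
\]
There are at most $2n$ ordered pairs at each lag $t$, so the off-diagonal
terms contribute at most
\[
\frac{2RC_2}{n}\sum_{t\ge1}\rho^t=\frac{2R\rho}{1-\rho}\,\frac{C_2}{n},
\]
as required. \hfill$\square$

\end{document}
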